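# The last iterate of the interior proximal point method with $\varphi$-divergence can be slower than $N^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the interior proximal point method with kernel $\varphi(t)=\mu h(t)+\frac{\nu}{2}(t-1)^2$, $\nu>\mu>0$, for monotone equilibrium problems on polyhedra, with regularization parameters that may vary and are bounded above. For such parameters the classical proximal point method has residual $O(N^{-1/2})$ after $N$ iterations, uniformly in the problem. We show that the interior method does not. For the logarithmic-quadratic kernel and each large $N$, we construct a complementarity problem in dimension $O(\log N)$, together with parameters, whose residual is at least of order $N^{-1/(2\sqrt2)}$. For a family of barriers of order $p\in(0,1]$ the exponent is $1/(2\sqrt{1+p})$. We prove a matching dimension-free upper bound when $\nu/\mu$ exceeds a constant depending only on $p$, and a polynomial upper bound for every $\nu>\mu$.

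**Keywords** Equilibrium problem · interior proximal point method · $\varphi$-divergence · last iterate · lower bound.

## 1 Introduction

Let $C=\{x\in\mathbb R^n\mid Ax\le b\}$ be a polyhedron with nonempty interior, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. We consider the equilibrium problem of Blum and Oettli [5],

$$
EP(f,C)\qquad\text{find } x^*\in C\ \text{ with }\ f(x^*,y)\ge0\quad\forall y\in C, \tag{1}
$$

and write $S(f,C)$ for its solution set.

The classical proximal point method regularizes (1) by a quadratic term with weight $\lambda_k$. Suppose that $f$ is monotone and $0<\lambda_k\le\bar\lambda$, and measure the residual of a point by the length of one classical step from it with weight $\bar\lambda$. The argument of Brézis and Lions [6, Proposition 8] bounds the residual of the $N$-th iterate by $R/\sqrt N$, where $R$ is the initial distance to $S(f,C)$. This holds in every dimension and for every such choice of parameters. Gu and Yang [9] found the exact constant for fixed $\lambda_k$, which is attained by a plane rotation.

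Auslender, Teboulle and Ben-Tiba [1,2] replaced the quadratic term by a divergence built from $\varphi(t)=\mu h(t)+\frac\nu2(t-1)^2$, where the barrier $h$ keeps the iterates interior. Inexact and more general versions appear in [7,13]. Oliveira, Santos, Silva and Brito [12] carried the method over to (1) and proved convergence for $\nu>\mu$ and bounded parameters, without a rate.

Their Fejér inequality does show that the *shortest* of the first $N$ steps has length $O(R/\sqrt N)$. Best-iterate and ergodic bounds are also known for related schemes [11,14]. For Bregman methods, Azizian et al. [3] relate local last-iterate rates to the behaviour of the kernel at the boundary. None of these results decides whether the convergence theorem of [12] can be strengthened to the Brézis–Lions rate.

We prove that it cannot. Consider the barriers $h_p$ with $h_p'(t)=(1-t^{-p})/p$, $0<p\le1$, where $p=1$ gives the logarithmic-quadratic method. For every $\nu>\mu$ and every large $N$, Theorem 1 gives a monotone problem and parameters $\lambda_k\le\bar\lambda$ for which the residual of $x^N$ is at least a constant times

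$$
R\,N^{-\frac1{2\sqrt{1+p}}}.
$$

For $p=1$ the exponent is $0.3535\ldots$, however small the barrier weight $\mu$ is. The parameters equal $\bar\lambda$ except at $O(\log\log N)$ iterations, where they are smaller, down to order $\bar\lambda/\sqrt N$. In the classical method, decreasing parameters only improves the guarantee.

Theorem 2 shows that this order is exact, with no logarithmic gap, once $\nu/\mu$ exceeds a constant depending on $p$. For every $\nu>\mu$ it gives a dimension-free rate with some positive exponent.

Section 2 fixes the notation and contains two basic lemmas. Section 3 states the algorithm, constructs the examples and proves the upper bounds.

## 2 Preliminaries

The $m\times n$ matrix $A$ has rank $n$ and no zero row. We put $l(x)=b-Ax$, $\langle x,y\rangle_A=\langle Ax,Ay\rangle$ and $\|x\|_A=\|Ax\|$. For $C=\mathbb R^n_+$ we take $l(x)=x$. The bifunction satisfies:

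A1 $f(\cdot,y)$ is upper semicontinuous for each $y\in C$.

A2 $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.

A3′ $f$ is monotone: $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.

*Remark 1* Assumption A3′ implies the pseudomonotonicity assumption A3 of [12], and also its assumption A4 for every $\theta>0$.

Throughout, $\nu>\mu>0$ and $h$ is a *barrier* as in [12]. That is, $h$ is strictly convex and $C^2$ on $(0,\infty)$, $h(1)=0$, $h'(0^+)=-\infty$, and

$$
1-t^{-1}\le h'(t)\le t-1\qquad(t>0). \tag{2}
$$

Examples are

$$
h_p(t)=\int_1^t\frac{1-s^{-p}}p\,ds\quad(0<p\le1),\qquad h_0(t)=t\ln t-t+1,
$$

for which $h_1'\le h_p'\le h_0'$. The two examples in [12] are $h_1(t)=t-\ln t-1$ and $h_0$. The divergence is

$$
D_\varphi(x,y)=\sum_{i=1}^m l_i(y)^2\,\varphi\big(l_i(x)/l_i(y)\big),\qquad x,y\in\operatorname{int}C.
$$

Set $\kappa=\mu/(\nu+\mu)$ and $\sigma=\sqrt{2\kappa}<1$. For scalars $u,v>0$ define

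$$
\Phi(u,v)=\frac{v\,\varphi'(u/v)}{\nu+\mu}=(1-\kappa)(u-v)+\kappa v\,h'(u/v),\qquad e(u,v)=u-v-\Phi(u,v).
$$

Both functions are positively homogeneous of degree one, and (2) gives

$$
0\le e(u,v)\le\kappa(u-v)^2/u. \tag{3}
$$

Under A1, A2 and A3′, for each $x\in C$ and $T>0$ there is a unique $z=J_Tx\in C$ such that

$$
Tf(z,y)+\langle z-x,y-z\rangle_A\ge0\quad\forall y\in C;
$$

see [8, Lemma 2.12]. We write $\rho(x,T)=\|x-J_Tx\|_A$.

From now on we identify $x\in C$ with $l(x)\in\mathbb R^m_+$. Points of $C$ then have nonnegative coordinates, and $\|\cdot\|_A$ becomes the Euclidean norm $\|\cdot\|$.

**Definition 1** A *$\varphi$-step of size $c>0$* leads from $v\in\operatorname{int}C$ to a point $u\in\operatorname{int}C$ with

$$
cf(u,y)+\sum_i\Phi(u_i,v_i)(y_i-u_i)\ge0\quad\forall y\in C.
$$

A *classical step of size $c$* leads from $v$ to $J_cv$. A *chain* is a sequence $y^0,\dots,y^s$ of points joined by steps of either kind, of sizes $c_1,\dots,c_s$. We associate with it

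$$
\Delta=\Big(\sum_i\|y^i-y^{i-1}\|^2\Big)^{1/2},\qquad V=\Big(\sum_ic_i^2\Big)^{1/2}.
$$

Let $\mathcal G$ be the set of pairs $(z,w)\in C\times\mathbb R^m$ with $f(z,y)\ge\langle w,y-z\rangle$ for all $y\in C$. By A3′ it is a monotone set. It contains $(J_Tx,(x-J_Tx)/T)$, and also $(x^*,0)$ for $x^*\in S(f,C)$.

For a $\varphi$-step put $d=u-v$ and $e=(e(u_i,v_i))_i$. Then $(u,(e-d)/c)\in\mathcal G$, so monotonicity and (3) give, for all $(z,w)\in\mathcal G$,

$$
\langle d+cw,u-z\rangle\le\langle e,u-z\rangle\le\kappa\|d\|^2-\langle e,z\rangle\le\kappa\|d\|^2. \tag{4}
$$

A classical step satisfies (4) with $e=0$. The inequality between the extreme terms is the basic estimate of [1,2], written as a relative error condition in the manner of [7,11].

**Lemma 1** *For every chain and every $(z,w)\in\mathcal G$,*

$$
(1-\sigma)\Delta\le\|y^0-z\|+V\|w\|.
$$

*In particular, $(1-\sigma)\Delta\le2\rho(y^0,V)$.*

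*Proof* Put $(z^0,w^0)=(z,w)$, $z^i=J_{c_i}z^{i-1}$ and $w^i=(z^{i-1}-z^i)/c_i$. Monotonicity gives $\langle w^{i-1}-w^i,w^i\rangle\ge0$, hence $\|w^i\|\le\|w\|$. Let $d^i=y^i-y^{i-1}$. Since $d^i+c_iw^i=(y^i-z^i)-(y^{i-1}-z^{i-1})$, inequality (4) at $(z^i,w^i)$ yields

$$
\|y^i-z^i\|^2-\|y^{i-1}-z^{i-1}\|^2+\|d^i+c_iw^i\|^2\le\sigma^2\|d^i\|^2.
$$

Summing and using Minkowski's inequality,

$$
\Delta\le V\|w\|+\big(\|y^0-z\|^2+\sigma^2\Delta^2\big)^{1/2}\le V\|w\|+\|y^0-z\|+\sigma\Delta.
$$

For the last assertion take $z=J_Vy^0$ and $w=(y^0-z)/V$. ∎

As in performance estimation (see [9]), our examples will be specified by finitely many values of an operator. We use the following standard form of monotone extension.

**Lemma 2** *Suppose that finitely many pairs $(x^k,g^k)\in\mathbb R^n\times\mathbb R^n$ satisfy $\langle g^k-g^j,x^k-x^j\rangle>0$ for $j\ne k$. Then some Lipschitz, strongly monotone $F:\mathbb R^n\to\mathbb R^n$ satisfies $F(x^k)=g^k$ for all $k$.*

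*Proof* Put $w^k=g^k-\eta x^k$. For small $\eta>0$ the pairs $(x^k-\eta w^k,w^k)$ form a monotone set, which lies in the graph of a maximal monotone operator $B$ [4, Theorem 20.21]. The Yosida approximation $B_\eta=(B^{-1}+\eta I)^{-1}$ is everywhere defined, monotone and Lipschitz [4, Chapter 23], and $B_\eta(x^k)=w^k$. Take $F=B_\eta+\eta I$. ∎

## 3 The algorithm and its worst-case analysis

We consider the method of [12] under the requirement

R1 $\ 0<\lambda_k\le\bar\lambda$ for all $k$.

**Algorithm 1**

1. Choose $x^0\in\operatorname{int}C$.
2. For $k=0,1,\dots$, compute $x^{k+1}\in\operatorname{int}C$ satisfying
$$
f(x^{k+1},y)+\lambda_k\langle\nabla_1D_\varphi(x^{k+1},x^k),y-x^{k+1}\rangle\ge0\quad\forall y\in C.
$$

The iterates exist and are unique [12, Theorem 2]. The *residual* of $x$ is

$$
\operatorname{res}(x)=\rho\Big(x,\frac1{(\nu+\mu)\bar\lambda}\Big),
$$

which vanishes exactly on $S(f,C)$.

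Dividing $f$, $\bar\lambda$ and all $\lambda_k$ by the same positive number changes neither the iterates nor the residual. In the proofs we therefore assume $(\nu+\mu)\bar\lambda=1$. Then $\operatorname{res}(x)=\rho(x,1)$, and $x^k$ is obtained from $x^{k-1}$ by a $\varphi$-step of size

$$
c_k=\bar\lambda/\lambda_{k-1}\ge1.
$$

*Remark 2* The stopping test of [12] uses $\|x^{N+1}-x^N\|$. Lemma 1, applied to this one step with $z=J_1x^N$ and $w=x^N-z$, gives

$$
\frac{\lambda_N}{\bar\lambda}\|x^{N+1}-x^N\|\le\frac2{1-\sigma}\operatorname{res}(x^N). \tag{5}
$$

We begin with the lower bound. Until the end of Remark 3 we fix $p\in(0,1]$ and take

$$
h=h_p,\qquad a=1/\sqrt{1+p}.
$$

It is convenient to work first in a limit where some coordinates are infinitely far from the boundary and the others may start on it. Extend $\Phi$ by $\Phi(u,0)=(1-\kappa)u$ for $u\ge0$.

**Definition 2** A *model* consists of sizes $c_1,\dots,c_s>0$ and points $X^0,\dots,X^s$, each coordinate being labelled *free* or *constrained*. A constrained coordinate is nonnegative, and once positive it stays positive. For $k\ge1$ define $g^k$ by

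$$
c_kg^k_i=X_i^{k-1}-X_i^k\quad(i\text{ free}),\qquad c_kg_i^k=-\Phi(X_i^k,X_i^{k-1})\quad(i\text{ constrained}).
$$

Put $X^*=g^*=0$ and $E(j,k)=\langle g^k-g^j,X^k-X^j\rangle$. The model is *monotone* if $E(j,k)\ge0$ for all $j,k\in\{*,1,\dots,s\}$.

**Lemma 3** *Take a monotone model with $n-1$ coordinates and $\delta>0$. There are a Lipschitz, strongly monotone $F:\mathbb R^n\to\mathbb R^n$ with a zero $x^*\in\mathbb R^n_{++}$, and points $x^0,\dots,x^s$ joined by $\varphi$-steps of sizes $c_1,\dots,c_s$ for $f(x,y)=\langle F(x),y-x\rangle$ on $\mathbb R^n_+$, such that*

$$
\|x^0-x^*\|\le\|X^0\|+\delta,\qquad\|x^s-x^{s-1}\|\ge\|X^s-X^{s-1}\|-\delta.
$$

*Proof* Append a free coordinate with values $y^0=\delta/2$ and $y^k=y^{k-1}/(1+c_k)$, and with $y^*=0$. Its component of $g^k$ is $y^k$. It therefore adds $(y^k-y^j)^2$ to $E(j,k)$, making the inequalities strict for $j\ne k$.

In all the points, including $X^*$, add $L$ to the free coordinates and replace zero constrained coordinates by $1/L$. Call the resulting points $x^k$ and $x^*$.

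As $L\to\infty$, we have $\Phi(u+L,v+L)\to u-v$ by (3). For $u>0$ we have $\Phi(u,1/L)\to(1-\kappa)u$, since $h_p'$ is bounded on $[1,\infty)$. Also $\Phi(1/L,1/L)=0$. Hence the vectors $\tilde g^k=-(\Phi(x_i^k,x_i^{k-1}))_i/c_k$ tend to $g^k$.

For large $L$, the points are positive, the two norm estimates hold, and Lemma 2 applies to the pairs $(x^*,0)$ and $(x^k,\tilde g^k)$, $1\le k\le s$. The equation $F(x^k)=\tilde g^k$ implies the inequality of Definition 1. ∎

Our example is a product of two models. The first uses up almost all the iterations. It combines rotations, as in [9], but with many frequencies, so that its last point is separated from all earlier ones. Put $\beta=1/40000$.

**Lemma 4** *Let $N\ge1$ and $c\ge8\sqrt N$. There is a monotone model with $O(\log(N+1))$ coordinates, all free, and $N+1$ sizes $1,\dots,1,c$, such that $\|X^0\|\le2$, $\|g^k\|\le1/c$ for all $k$, and*

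$$
E(j,N+1)\ge\beta/c\qquad\text{for }j\in\{*,1,\dots,N\}.
$$

*Proof* Put $\omega=1/(4c)$ and $L=\lfloor72\ln(N+1)\rfloor+1$. There are $\xi_1,\dots,\xi_L\in[0,1]$ such that

$$
\frac1L\sum_l\xi_l^2\ge\frac14,\qquad\frac1L\sum_l\cos(s\omega\xi_l)\le\frac12\quad\text{for all integers }s\text{ with }\pi/\omega\le s\le N. \tag{6}
$$

Indeed, for independent uniform $\xi_l$, the first average has expectation $1/3$ and the others have expectation at most $1/\pi<1/3$. By Hoeffding's inequality [10], an average of $L$ independent variables with range of length $w$ has a one-sided deviation of at least $\delta$ with probability at most $\exp(-2L\delta^2/w^2)$. Each of the at most $N+1$ conditions thus fails with probability at most $\exp(-L/72)<1/(N+1)$.

Regard $\mathbb C^L$ as a Euclidean space with $\langle x,y\rangle=\frac1L\sum_l\operatorname{Re}(x_l\bar y_l)$, using orthonormal coordinates for the model. The operator $(Bx)_l=-\mathrm i\omega\xi_lx_l$ is skew, and $\|B\|\le\omega$. For $0\le k\le N$ set

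$$
X^k_l=(1-\mathrm i\omega\xi_l)^{N-k}.
$$

Then $g^k=BX^k$, so $E$ vanishes on $\{*,1,\dots,N\}$. With $s=N-k$,

$$
|X_l^k-\exp(-\mathrm is\omega\xi_l)|\le(1+\omega^2/2)^N-1\le\exp(1/2048)-1\le1/2000.
$$

Let $\psi_l=1+\mathrm i\xi_l/2$, so that $\|\psi\|^2\le5/4$. Then

$$
\langle\psi,X^k\rangle\le\frac1L\sum_l\Big(\cos(s\omega\xi_l)-\frac{\xi_l}2\sin(s\omega\xi_l)\Big)+\frac1{1000}\le1+\frac1{1000}.
$$

For the last inequality, the sines are nonnegative if $s\omega\le\pi$, and otherwise we use (6).

Define $X^{N+1}=(I+cB)^{-1}(X^N-\psi/400)$. Since $\|(I+cB)^{-1}\|\le1$,

$$
\langle\psi,X^{N+1}\rangle\ge\frac1L\sum_l\frac{1+\xi_l^2/8}{1+\xi_l^2/16}-\frac1{320}\ge1+\frac1{68}-\frac1{320}.
$$

Moreover $g^{N+1}=BX^{N+1}+\psi/(400c)$. As $B$ is skew,

$$
E(j,N+1)=\frac{\langle\psi,X^{N+1}-X^j\rangle}{400c}\ge\frac1{400c}\Big(\frac1{68}-\frac1{320}-\frac1{1000}\Big)\ge\frac\beta c.
$$

All the points have norm at most $2$, which also gives the bound on $g^k$. ∎

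The second model amplifies the residual by alternating large and small steps. A large step brings a coordinate close to the boundary, where the barrier balances a very large value of the operator. The next small step uses this value to set two new coordinates in fast motion. That motion allows the following large step to reach a still larger value without violating monotonicity.

**Lemma 5** *There is $K_1=K_1(p,\kappa)$ such that, for all sufficiently small $t>0$, some model with $X^0=0$ and at most $K_1\log\log(1/t)$ steps and coordinates has these properties:*

*(i) The first size is $1$ and the others sum to at most $\beta/4$. The last size is the smallest and lies in $[t^{1/a}/K_1,\,K_1t^{1/a}]$.*

*(ii) The last two points are at distance at least $t/K_1$.*

*(iii) $E(j,k)\ge0$ and $E(*,k)\ge-K_1$ for all $j,k\ge1$.*

*Proof* We first choose the scales. The constants $\eta,t_*\in(0,1)$ will depend only on $p$ and $\kappa$, with $t_*^a\le1/8$. For $t\le t_*^{1/(1-a)}$, let $q\ge1$ be the largest integer with $t^{(1-a)^q}\le t_*$. Then $q=O(\log\log(1/t))$. For $-1\le j\le q$ put

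$$
t_j=t^{(1-a)^{q-j}},\qquad\varepsilon_j=2^{j-q}\beta/16,\qquad u_j=\eta\,\varepsilon_j^2t_j.
$$

We have $t_0>t_*^{1/(1-a)}$. For $j\ge0$ we also have $t_j\le t_*$, $t_{j-1}=t_j^{1-a}$ and $u_j/u_{j-1}=4t_j^a\le1/2$.

With $\alpha=-\Phi(1/2,1)>0$, define for $0\le j\le q$

$$
H_j=-\frac{\Phi(u_j,u_{j-1})}{\varepsilon_j},\qquad G_j=\frac{H_j}{\alpha+4},\qquad\tau_j=\frac{u_j}{G_j}.
$$

For $0<u\le v/2$, the quantity

$$
-\Phi(u,v)=(1-\kappa)(v-u)+\frac\kappa p\,v\big((v/u)^p-1\big)
$$

lies between two positive constant multiples of $v^{1+p}u^{-p}$. The choice of $a$ gives $(1-a)(1+p)-p=1-1/a$. Hence, for some $K_0=K_0(p,\kappa)\ge1$ independent of $\eta$ and $t_*$,

$$
K_0^{-1}\eta\,\varepsilon_jt_j^{1-1/a}\le H_j\le K_0\eta\,\varepsilon_jt_j^{1-1/a}. \tag{7}
$$

Take $\eta=1/(K_0^2(\alpha+4))$. Since $(1-1/a)+(1-a)=(1-a)(1-1/a)$ and $1/a<2$, it follows from (7) that

$$
H_ju_{j-1}\le\tfrac12G_{j-1}\varepsilon_j^2\quad(1\le j\le q),\qquad G_ju_j\le\varepsilon_j^3\quad(0\le j\le q). \tag{8}
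$$

It also follows that $\tau_j$ lies between constant multiples of $\varepsilon_jt_j^{1/a}$, and that $\tau_j/\tau_{j-1}\le2K_0^2t_j$. As $1-1/a<0$, we can now fix $t_*$ so small that

$$
G_j\ge8\varepsilon_j\quad(0\le j\le q),\qquad\tau_0\ge\tau_1\ge\dots\ge\tau_q. \tag{9}
$$

In particular $\tau_j\le\varepsilon_j$. The lower bound on $t_0$ shows that $G_0$ is bounded independently of $t$.

Next we define the model. Its sizes and points are

$$
1,\ \tau_0,\ \varepsilon_1,\ \tau_1,\ \dots,\ \varepsilon_q,\ \tau_q\qquad\text{and}\qquad0,\ W_{-1},\ W_0,\ U_1,\ W_1,\ \dots,\ U_q,\ W_q.
$$

Property (i) follows from the estimates above and $\sum_{j=0}^q2\varepsilon_j\le\beta/4$.

One free coordinate, the *clock*, increases in each step by the size of that step times a speed. The speed is $s_j$ in the steps ending at $U_j$ or $W_j$, where

$$
s_q=1,\qquad s_{j-1}=s_j+2\varepsilon_j^2\quad(1\le j\le q),\qquad s_{-1}=s_0+2G_0^2.
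$$

The other coordinates form $q$ blocks, each with one constrained and one free coordinate, in that order. Block $j$ passes through five states.

| State | Points | Block of $X$ | Block of $g$ |
|---|---|---|---|
| 0 | before $W_{j-1}$ | $(0,0)$ | $(0,0)$ |
| 1 | $W_{j-1}$ | $(u_{j-1},\,u_{j-1})$ | $(-(1-\kappa)G_{j-1},\,-G_{j-1})$ |
| 2 | $U_j$ | $(u_j,\,u_{j-1}+\varepsilon_j^2)$ | $(H_j,\,-\varepsilon_j)$ |
| 3 | $W_j$ | $(u_j/2,\,u_{j-1}+\varepsilon_j^2)$ | $(\alpha G_j,\,0)$ |
| 4 | after $W_j$ | $(u_j/2,\,u_{j-1}+\varepsilon_j^2)$ | $(0,0)$ |

The last column is the one prescribed by Definition 2. Property (ii) holds because $\|W_q-U_q\|\ge u_q/2=\eta(\beta/16)^2t/2$.

It remains to prove (iii). Let $E_{rs}$ be the contribution of block $j$ to $E$ for two points at which it is in states $r$ and $s$. From (8), (9) and $u_{j-1}\le\varepsilon_j^2/4$ we obtain

$$
E_{1s}\ge(G_{j-1}-\varepsilon_j)\varepsilon_j^2-(H_j+G_{j-1})u_{j-1}\ge0\qquad(s=2,3,4).
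$$

The table also gives $E_{23}=2G_ju_j$, and shows that $E_{03},E_{04},E_{24},E_{34}$ are nonnegative. The only contributions that can be negative are

$$
E_{01}\ge-2G_{j-1}u_{j-1},\qquad E_{02}\ge-2\varepsilon_j^3.
$$

At any point, at most one block is in state 1 or 2.

Take two of the points $W_{-1},W_0,U_1,\dots,W_q$, with $P$ earlier than $P'$. The clock contributes the decrease in speed times the clock displacement, which is nonnegative. There are three cases.

- If $P'=W_0$, the possible loss is $2G_0u_0$. The clock contributes at least $2G_0^2\tau_0=2G_0u_0$.
- If $P'=U_j$, the possible loss is $2\varepsilon_j^3$. The clock contributes at least $(s_{j-1}-s_j)\varepsilon_j=2\varepsilon_j^3$.
- If $P'=W_j$ with $j\ge1$, the possible loss is $2G_ju_j$, from block $j+1$ when $j<q$. For $P=U_j$, block $j$ contributes $E_{23}=2G_ju_j$. For earlier $P$, the clock contributes at least $2\varepsilon_j^3\ge2G_ju_j$.

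Thus $E(j,k)\ge0$ for $j,k\ge1$. Finally, in $E(*,k)$ the clock contributes at least $-2s_{-1}^2$ and the blocks at least $-2$. Since $s_{-1}$ is bounded independently of $t$, (iii) follows. ∎

**Theorem 1** *Let $h=h_p$ with $0<p\le1$, let $\nu>\mu>0$, and fix $\bar\lambda>0$. There are $\gamma,K,N_0>0$, depending only on $p$ and $\nu/\mu$, such that for every $N\ge N_0$ there exist:*

*(i) a dimension $n\le K\log N$, a Lipschitz, strongly monotone map $F:\mathbb R^n\to\mathbb R^n$ and a point $x^0\in\mathbb R^n_{++}$;*

*(ii) parameters $\lambda_k\in[\gamma\bar\lambda/\sqrt N,\ \bar\lambda]$, equal to $\bar\lambda$ except for at most $K\log\log N$ indices $k<N$;*

*for which Algorithm 1, applied to $f(x,y)=\langle F(x),y-x\rangle$ on $\mathbb R^n_+$, satisfies*

$$
\min\big\{\operatorname{res}(x^N),\ \|x^{N+1}-x^N\|\big\}\ \ge\ \gamma\,N^{-\frac1{2\sqrt{1+p}}}\,\|x^0-x^*\|\ >\ 0.
$$

*Here $x^*$ is the unique solution.*

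*Proof* Apply Lemma 5 with $t=(8K_1\sqrt N)^{-a}$. Let $s$ be the number of its steps and $c$ the reciprocal of its last size, so that $8\sqrt N\le c\le8K_1^2\sqrt N$. For large $N$, the integer $N'=N+1-s$ lies in $[1,N]$.

Multiply the sizes of this model by $c$ and its points by $\zeta=(\beta/(2K_1))^{1/2}$. By homogeneity, $E$ is multiplied by $\zeta^2/c$. Precede the model by $N'$ steps of size $1$ during which it stays at $0$. It now has $N+1$ sizes in $[1,c]$, and the last equals $1$. The size with index $N'+1$ is $c$, and the later ones sum to at most $\beta c/4$.

Next take the model of Lemma 4 for $N'$ and $c$. Continue it through the remaining sizes by

$$
X^k=X^{k-1}-c_kg^{N'+1}\qquad(k>N'+1).
$$

Then $g^k=g^{N'+1}$ for $k>N'$. For $j\in\{*,1,\dots,N'\}$ and $k>N'$, this model satisfies

$$
E(j,k)\ge\frac\beta c-\frac{\beta c}4\cdot\frac2{c^2}=\frac\beta{2c}.
$$

Form the product of the two models, so that their functions $E$ add. If both indices lie in $\{*,1,\dots,N'\}$, or both exceed $N'$, both summands are nonnegative. Otherwise their sum is at least $\beta/(2c)-\zeta^2K_1/c=0$.

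The product is therefore monotone. It has $O(\log N)$ coordinates, its initial point has norm at most $2$, and its last two points are at distance at least $\zeta t/K_1$. Lemma 3 gives a problem and iterates, with $\lambda_{k-1}=\bar\lambda/c_k$, such that

$$
\|x^0-x^*\|\le3,\qquad\|x^{N+1}-x^N\|\ge\frac{\zeta}{2K_1}(8K_1\sqrt N)^{-a}.
$$

Put $\lambda_k=\bar\lambda$ for $k>N$. Since $\lambda_N=\bar\lambda$, the bound on the residual follows from (5). ∎

*Remark 3* Each example satisfies the hypotheses of [12, Theorem 4], with any $0<\theta<\min_k\lambda_k$, so its iterates converge. The map $F$, its Lipschitz and strong monotonicity constants, and the parameters all depend on $N$.

Theorem 1 does not exclude a bound $K(\Lambda)R/\sqrt N$ for parameters confined to a fixed interval $[\bar\lambda/\Lambda,\bar\lambda]$. Taking $N=\lfloor\gamma^2\Lambda^2\rfloor$ shows, however, that $K(\Lambda)$ would have to grow at least like $\Lambda^{1-a}$.

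We turn to upper bounds, for a general barrier $h$ and polyhedron $C$. The next lemma handles a step that is not much larger than the steps after it.

**Lemma 6** *Let a $\varphi$-step of size $c$ lead from $v$ to $u=v+d$. Every chain starting at $u$ satisfies*

$$
(1-\sigma)\Delta\le(1+\sqrt\kappa)\big(\sqrt\kappa+V/c\big)\|d\|.
$$

*Proof* Let $z=J_{\sqrt\kappa c}\,u$, $r=u-z$ and $w=r/(\sqrt\kappa c)$. By (4),

$$
\|r\|^2\le\sqrt\kappa\,\|d\|\|r\|+\kappa^{3/2}\|d\|^2.
$$

Hence $\|r\|\le(\sqrt\kappa+\kappa)\|d\|$. Apply Lemma 1 with $(z,w)$. ∎

For much larger steps the order of the barrier matters, and we need the term $\langle e,z\rangle$ in (4). For $p\in(0,1]$ and arbitrary $a\in(0,1)$ put

$$
a'=\frac{1+(1+p)a}{(1+p)(1+a)},\qquad\text{so that}\qquad a'-a=\frac{1-(1+p)a^2}{(1+p)(1+a)}. \tag{10}
$$

**Lemma 7** *Assume $h'\ge h_p'$ on $(0,1]$. Let a $\varphi$-step of size $c$ lead from $v$ to $u$, and let $T=\tau c$ with $0<\tau\le1$. If $\rho(v,T')\le M(T')^a$ for all $T'\in[T,c]$, then*

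$$
\rho(u,T)\le\frac{K_2}{1-\sigma}\,MT^a\big(\tau^{1-a}+\kappa^{1/4}\tau^{a'-a}\big),
$$

*where $K_2$ depends only on $p$.*

*Proof* Put $D=2Mc^a/(1-\sigma)$. Lemma 1 gives $\|d\|\le D$. Let

$$
s=\tau^{\,p/((1+p)(1+a))}\in[\tau,1],\qquad z=J_{sc}v,\qquad w=(v-z)/(sc).
$$

Then $\|v-z\|\le Ds^a$ and $c\|w\|\le Ds^{a-1}$. By (4),

$$
\langle e,z\rangle\le\kappa\|d\|^2+\|d+cw\|\,\|u-z\|\le5D^2s^{a-1}. \tag{11}
$$

Let $r=u-J_Tu$, which we may assume nonzero. Applying (4) at $(J_Tu,r/T)$ gives

$$
\|r\|^2/\tau\le D\|r\|+\langle e,r\rangle. \tag{12}
$$

To bound $\langle e,r\rangle$, discard the indices with $r_i\le0$. If $u_i\ge v_i/2$, then $|d_i|\le u_i$, so $e_i\le|d_i|$ by (3). These indices contribute at most $D\|r\|$.

For the remaining indices, $0<r_i\le u_i<v_i/2$, because $J_Tu$ is nonnegative. The assumption on $h$ gives $e_i\le(\kappa/p)v_i^{1+p}u_i^{-p}$, and hence

$$
e_ir_i^p\le(\kappa/p)\,v_i^{1+p}. \tag{13}
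$$

Divide these indices into $I_1$, where $z_i<v_i/2$, and $I_2$, where $z_i\ge v_i/2$.

On $I_1$ we have $v_i\le2|v_i-z_i|$. By (13) and Hölder's inequality,

$$
\sum_{I_1}e_ir_i\le\frac\kappa p\sum_{I_1}v_i^{1+p}r_i^{1-p}\le\frac\kappa p(2Ds^a)^{1+p}\|r\|^{1-p}.
$$

On $I_2$, (13) gives $(e_ir_i)^{2+p}\le(\kappa/p)(2e_iz_i)^{1+p}r_i^2$. By Hölder's inequality and (11),

$$
\sum_{I_2}e_ir_i\le\Big(\frac\kappa p\|r\|^2\Big)^{\frac1{2+p}}\big(10D^2s^{a-1}\big)^{\frac{1+p}{2+p}}.
$$

By (12), either $2D\|r\|$ or one of these two bounds is at least $\|r\|^2/(3\tau)$. Solving for $\|r\|$ in each case,

$$
\|r\|\le K(p)\,D\max\Big\{\tau,\ \ \kappa^{\frac1{1+p}}\tau^{\frac1{1+p}}s^a,\ \ \kappa^{\frac1{2+2p}}\tau^{\frac{2+p}{2+2p}}s^{\frac{a-1}2}\Big\}.
$$

With our choice of $s$, the total power of $\tau$ in each of the last two terms is $a'$. Both powers of $\kappa$ are at most $\kappa^{1/4}$. Substituting $c^a=T^a\tau^{-a}$ completes the proof. ∎

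**Theorem 2** *Assume A1, A2, A3′, R1, $\nu>\mu$ and $S(f,C)\ne\emptyset$. Let $R$ be the distance from $x^0$ to $S(f,C)$ in $\|\cdot\|_A$. For $1\le k_0\le N$, the estimates*

$$
\operatorname{res}(x^N)\le\frac4{1-\sigma}R^{1-a}\|x^{k_0}-x^{k_0-1}\|_A^{\,a},\qquad\operatorname{res}(x^N)\le\frac{4R}{(1-\sigma)^2}\,N^{-a/2} \tag{14}
$$

*hold in each of the following cases:*

*(i) $h$ is any barrier, and $a>0$ is a suitable number depending only on $\nu/\mu$.*

*(ii) $h'\ge h_p'$ on $(0,1]$ for some $p\in(0,1]$, $a=1/\sqrt{1+p}$, and $\nu\ge\Gamma_p\,\mu$, where $\Gamma_p$ depends only on $p$.*

*By (2), every barrier satisfies the condition on $h$ in (ii) with $p=1$.*

*Proof* We first choose $Q\ge1$ so that, with $a'\ge a$,

$$
\frac{2K_2}{(1-\sigma)^2}\big(Q^{a-1}+\kappa^{1/4}Q^{a-a'}\big)\le\frac12,\qquad\sqrt a\,(1+\sqrt\kappa)(1+Q\sqrt\kappa)\le1-\sigma. \tag{15}
$$

In case (i), use $p=1$. For $a\le1/2$, (10) gives $a'-a\ge1/6$. One large $Q=Q(\kappa)$ thus satisfies the first inequality for all such $a$, and a small $a$ then satisfies the second.

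In case (ii), $a'=a<1$. Choose $Q$ with $8K_2Q^{a-1}\le1/4$. Both inequalities then hold for all sufficiently small $\kappa$, and this defines $\Gamma_p$.

Write $d^k=x^k-x^{k-1}$. By Lemma 1 with $w=0$, every chain starting at $x^0$ has $\Delta\le R/(1-\sigma)$. In particular

$$
M=\sup\big\{\rho(x^j,T)/T^a:\ k_0\le j\le N,\ T\ge1\big\}
$$

is finite. Fix such $j$ and $T$. For $k_0\le i\le j$, let $\Delta_i$ and $V_i$ be the quantities associated with the chain $x^i,\dots,x^j,J_Tx^j$. Thus $\Delta_j=\rho(x^j,T)$, $V_j=T$, $V_i\ge1$ and $\Delta_i\le R/(1-\sigma)$.

Let $k$ be the largest index in $(k_0,j]$ with $c_k>QV_k$, or $k=k_0$ if there is none. For $k<i\le j$ we have $c_i\le QV_i$. Lemma 6 and the second inequality of (15) then give $\|d^i\|^2\ge a\Delta_i^2c_i^2/V_i^2$. By Bernoulli's inequality,

$$
\Delta_{i-1}^2\ge\Delta_i^2\big(1+a\,c_i^2/V_i^2\big)\ge\Delta_i^2\,(V_{i-1}/V_i)^{2a}.
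$$

Consequently,

$$
\rho(x^j,T)/T^a\le\Delta_k/V_k^a. \tag{16}
$$

If $k>k_0$, Lemma 7 applies to the step from $x^{k-1}$ to $x^k$, with $\tau=V_k/c_k<1/Q$. Together with Lemma 1 and the first inequality of (15), it gives

$$
\Delta_k\le\frac2{1-\sigma}\rho(x^k,V_k)\le\frac M2V_k^a.
$$

If $k=k_0$, Lemma 6 and $c_k,V_k\ge1$ give

$$
(1-\sigma)\Delta_k\le\min\big\{R,\ 4V_k\|d^{k_0}\|\big\}\le4R^{1-a}\|d^{k_0}\|^aV_k^a.
$$

Taking the supremum in (16), we find

$$
M\le\max\Big\{\frac M2,\ \frac4{1-\sigma}R^{1-a}\|d^{k_0}\|^a\Big\}.
$$

Since $\operatorname{res}(x^N)\le M<\infty$, the first estimate in (14) follows. For the second, choose $k_0\le N$ with $\|d^{k_0}\|\le R/((1-\sigma)\sqrt N)$. ∎

**Corollary 1** *Fix $h,\nu,\mu,\bar\lambda$. Let $\mathcal W(N)$ be the supremum of $\operatorname{res}(x^N)/R$ over all dimensions, polyhedra, solvable problems satisfying A1, A2 and A3′, interior starting points with $R>0$, and parameters satisfying R1.*

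*(i) If $h=h_p$, $0<p\le1$, and $\nu\ge\Gamma_p\mu$, then $\mathcal W(N)=\Theta\big(N^{-1/(2\sqrt{1+p})}\big)$.*

*(ii) If $h=h_0$, then for every $\epsilon>0$ we have $\mathcal W(N)=O(N^{-1/2+\epsilon})$, provided that $\nu/\mu$ is large enough in terms of $\epsilon$.*

*Proof* Theorems 1 and 2 give (i). For (ii), use $h_0'\ge h_p'$ and Theorem 2 with $p$ small. ∎

## 4 Conclusions

The convergence theorem of [12] cannot be improved to a uniform $O(N^{-1/2})$ last-iterate bound for parameters that are only bounded above, even on monotone complementarity problems. For the logarithmic-quadratic kernel and every $\nu>\mu$, the best dimension-free exponent is positive and at most $1/(2\sqrt2)$. For large $\nu/\mu$ it equals $1/(2\sqrt2)$, while the entropic barrier has a strictly better exponent. The two barriers that [12] treats together therefore have different worst-case rates in that range.

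The threshold $\Gamma_p$ produced by our proof is large, and we have not optimized it. We do not know whether the exponent of Theorem 1 is exact for all $\nu>\mu$.
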